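# A Short Proof of Linear Convergence of a Derivative-Free Descent Method for the Nonlinear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamada, Yamashita and Fukushima introduced a derivative-free descent method for the nonlinear complementarity problem (NCP). Their main theorem states that the method converges linearly when the mapping is continuously differentiable and strongly monotone and the two backtracking parameters satisfy $\gamma<\beta$. We give a short, self-contained proof of this theorem. Monotonicity is applied directly to the trial step, after which the linesearch test reduces to the sign of a quadratic form in two variables. The proof uses no Jacobian, no error bound and no existence theorem for the NCP. It requires only that the mapping be strongly monotone and Lipschitz continuous on bounded sets, and that $\gamma\le\beta$. For mappings that are monotone and Lipschitz continuous on bounded sets, the same estimate shows that every accumulation point of the iterates is a solution.

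**Keywords.** Nonlinear complementarity problem, derivative-free method, merit function, strong monotonicity, linear convergence.

## 1. Introduction

Given $F:R^n\to R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0.$$

Our standing assumption is that $F$ is Lipschitz continuous on bounded sets. Every continuously differentiable mapping has this property.

The NCP can be solved by minimizing a merit function, that is, a nonnegative function whose zeros are the solutions. We consider the merit function of Yamada, Yamashita and Fukushima [13]:

$$\Psi(x)=\sum_{i=1}^n\phi(x_i,F_i(x)),\qquad \phi(a,b)=\frac{\alpha}{2}(ab)_+^2+\frac12\left(a+b-\sqrt{a^2+b^2}\right)^2, \tag{1}$$

where $\alpha\ge0$ is fixed. The case $\alpha=0$ is the Fischer-Burmeister merit function.

Derivative-free methods decrease a merit function using values of $F$ only. Geiger and Kanzow [5] studied such a method for smooth $F$, and Fischer [4] obtained global convergence for monotone, locally Lipschitz $F$. Mangasarian and Solodov [11] proved a linear rate for a method based on the implicit Lagrangian, with parameters that depend on the modulus of strong monotonicity. The method of [13] avoids this dependence by changing the direction together with the stepsize during backtracking. Its linear convergence is the main result of that paper [13, Theorem 5.1].

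Linear rates for related merit functions were later obtained by Chen, Gao and Pan [1], Zhu, Liu, Liu and Cong [14], and Gu and Lu [6]. To our knowledge, these analyses keep $F$ differentiable and follow the general pattern of [13]. For a different method, based on the D-gap function, Li, Meng and Yang [8] proved a linear rate for locally Lipschitz mappings under a restricted form of strong monotonicity. They use subdifferential calculus and the Kurdyka-Łojasiewicz inequality.

The proof in [13] estimates the directional derivative of $\Psi$ through the Jacobian of $F$ and then expands $\Psi$ to second order. It also compares $\Psi$ with the natural residual in both directions, and it invokes an error bound to pass from function values to iterates. We simplify this route in three ways.

1. We expand the explicit function $\phi$ instead of $\Psi$, and apply monotonicity to the two endpoints of the trial step. The resulting inequality (Lemma 4.1) gives both global and linear convergence.
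2. We bound $\phi$ directly by the quantity in the linesearch test, with an absolute constant (Lemma 3.1 (iv)). This replaces Lemmas 3.2 and 3.3 of [13].
3. We read off the lengths of the steps from the linesearch test. Summing them produces the solution and the rate together, so no error bound is needed.

Working with increments of $F$ is in the spirit of Fischer [4], and summing steps is a standard device (see, e.g., [9]). Our contribution is the short argument obtained by combining them for this method. It also removes differentiability of $F$, admits $\gamma=\beta$, and avoids a step of [13] that does not follow from the hypotheses stated there (Remark 5.1).

Section 2 fixes terminology, and Section 3 proves the facts about $\Psi$ that we need. Section 4 states the method and treats global convergence. Section 5 proves linear convergence, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm and $z_+$ for $\max\{z,0\}$. The partial derivatives of $\phi$ are $\phi_a$ and $\phi_b$, and $\mathcal L(c)=\{x\mid\Psi(x)\le c\}$.

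## 2. Preliminaries

**Definition 2.1** *Suppose that*

$$(x-y)^T(F(x)-F(y))\ge\mu\|x-y\|^2\quad\text{for all }x,y\in R^n. \tag{2}$$

*We call $F$ monotone if this holds with $\mu=0$, and strongly monotone if it holds with some $\mu>0$. We call the NCP strictly feasible if $F(\hat x)>0$ for some $\hat x>0$.* □

A strongly monotone NCP has at most one solution, since for two solutions $x,y$ the left side of (2) equals $-x^TF(y)-y^TF(x)\le0$.

We also use the elementary fact that if $\nabla g$ is Lipschitz continuous with constant $M$ on a convex set containing $p$ and $p+h$, then

$$g(p+h)\le g(p)+\nabla g(p)^Th+\frac M2\|h\|^2. \tag{3}$$

## 3. The Merit Function and Its Properties

Parts (i)–(iii) of the first lemma are known; see [2, 5, 12, 13]. In particular, inequality (4) below is due to Tseng [12]. We include all proofs.

**Lemma 3.1** *Let $(a,b)\in R^2$ and $m=\min\{a,b\}$.*

(i) *$m^2\le8\phi(a,b)$, and $\phi(a,b)=0$ if and only if $m=0$.*

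(ii) *$\phi$ is differentiable, and $\nabla\phi$ is Lipschitz continuous on bounded sets.*

(iii) *$\phi_a(a,b)$ and $\phi_b(a,b)$ both have the sign of $m$. In particular, both vanish if $m=0$.*

(iv) *$(\phi_a(a,b)+\phi_b(a,b))^2\ge\frac12\phi(a,b)$.*

**Proof.** Put $r=\sqrt{a^2+b^2}$ and $f=a+b-r$. The point $(a-m,b-m)$ has norm $a+b-2m$ and lies at distance $\sqrt2|m|$ from $(a,b)$. The triangle inequality therefore gives

$$|f-2m|\le\sqrt2\,|m|. \tag{4}$$

Hence $f$ has the sign of $m$, and $|m|\le2|f|$. Since $m=0$ also implies $ab=0$, this proves (i).

The function $(ab)_+^2$ has gradient $2(ab)_+(b,a)$, which is Lipschitz continuous on bounded sets. The function $f^2$ is positively homogeneous of degree two and smooth away from the origin. Its gradient thus exists and is continuous everywhere, vanishing at the origin, and its Hessian is bounded away from the origin by a single constant. This proves (ii).

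For $(a,b)\ne(0,0)$ we have

$$\phi_a=\left(1-\frac ar\right)f+\alpha b(ab)_+,\qquad \phi_b=\left(1-\frac br\right)f+\alpha a(ab)_+.$$

If $m=0$, then $\nabla\phi=0$ and (iii) and (iv) hold. Let $m\neq0$. Then $a<r$ and $b<r$, so the first term of each derivative has the sign of $m$. The second terms vanish unless $ab>0$, in which case $a$ and $b$ have the sign of $m$. This proves (iii).

As there is no cancellation and $(a+b)/r\le\sqrt2$, we also obtain

$$|\phi_a+\phi_b|\ge\tfrac12|f|+\alpha|a+b|(ab)_+.$$

Now $(ab)_+\le|m||a+b|\le2|f||a+b|$. Squaring the last display gives

$$(\phi_a+\phi_b)^2\ge\tfrac14f^2+\alpha|f||a+b|(ab)_+\ge\tfrac14f^2+\tfrac\alpha2(ab)_+^2\ge\tfrac12\phi,$$

which is (iv). □

By (i), the zeros of $\Psi$ are exactly the solutions of the NCP. Define $u=u(x)$ and $v=v(x)$ in $R^n$ by

$$u_i=\phi_a(x_i,F_i(x)),\qquad v_i=\phi_b(x_i,F_i(x)).$$

These vectors depend continuously on $x$, and Lemma 3.1 gives

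$$u^Tv\ge0,\qquad u^Tv>0\ \text{ if }\ \Psi(x)>0,\qquad \|u+v\|^2\ge\tfrac12\Psi(x). \tag{5}$$

The next lemma is also known [13, Theorem 3.4]. Case (a) uses a direct form of the truncation argument in [3, 5], and case (b) follows [7]. Linear convergence needs only case (a).

**Lemma 3.2** *The set $\mathcal L(c)$ is bounded for every $c\ge0$ in each of the following cases:*

(a) *$F$ is strongly monotone.*

(b) *$F$ is monotone, the NCP is strictly feasible and $\alpha>0$.*

**Proof.** Let $x\in\mathcal L(c)$ and $\rho=\sqrt{8c}$. By Lemma 3.1 (i), $|\min\{x_i,F_i(x)\}|\le\rho$ for all $i$.

(a) Put $y_i=x_i$ if $|x_i|\le\rho$, and $y_i=0$ otherwise. Whenever $y_i\ne x_i$, the minimum above must be $F_i(x)$, so $|F_i(x)|\le\rho$. Hence

$$\mu\|x-y\|^2\le(x-y)^T(F(x)-F(y))\le\|x-y\|\left(\sqrt n\,\rho+\|F(y)\|\right).$$

Since $y$ lies in the cube $[-\rho,\rho]^n$, on which $F$ is bounded, this bounds $x$.

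(b) We have $x_i\ge-\rho$, $F_i(x)\ge-\rho$ and $x_iF_i(x)\le\sqrt{2c/\alpha}$ for all $i$. With $\hat x$ as in Definition 2.1, monotonicity gives

$$x^TF(\hat x)\le x^TF(x)-\hat x^TF(x)+\hat x^TF(\hat x),$$

and the right side is bounded above on $\mathcal L(c)$. Since $F(\hat x)>0$ and all $x_i\ge-\rho$, this bounds $x$. □

## 4. The Descent Method and Global Convergence

The following is the method of [13].

**Algorithm 4.1** *Choose $x^0\in R^n$ and $\sigma,\beta,\gamma\in(0,1)$. Given $x=x^k$, compute $u=u(x)$ and $v=v(x)$. For $l=0,1,2,\dots$, put*

$$s=\beta^l,\qquad t=\gamma^l,\qquad d=-v-su,$$

*and test whether*

$$\Psi(x+td)-\Psi(x)\le-\sigma t^2\|u+v\|^2. \tag{6}$$

*Let $l_k$ be the first index that passes the test, and set $x^{k+1}=x+td$ for this index.*

We omit the stopping rule $\Psi(x^k)\le\epsilon$, which only truncates the sequence. If $x^k$ is a solution, then $u=v=0$, so $l_k=0$ and the sequence stays at $x^k$. By (5) and (6), every iteration satisfies

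$$\Psi(x^{k+1})\le\left(1-\tfrac12\sigma\gamma^{2l_k}\right)\Psi(x^k). \tag{7}$$

The task is therefore to bound $l_k$. The following lemma is our only estimate of a trial step.

**Lemma 4.1** *Let $F$ satisfy (2) with $\mu\ge0$, and let $S\subset R^n$ be bounded. There are constants $L,C\ge0$ such that, for all $x\in S$ and $s,t\in(0,1]$, the direction $d=-v-su$ satisfies*

$$\frac{\Psi(x+td)-\Psi(x)}{t}\le-u^Tv-s\|u\|^2+sL\|u\|\|d\|-(\mu-Ct)\|d\|^2. \tag{8}$$

**Proof.** Since $u$ and $v$ are bounded on $S$, one ball $B$ contains all the points $x$ and $x+td$ in question. Let $L$ be a Lipschitz constant of $F$ on $B$. Let $M$ be a Lipschitz constant of $\nabla\phi$ on a disc containing all pairs $(z_i,F_i(z))$ with $z\in B$.

Put $w=F(x+td)-F(x)$, so that $\|w\|\le Lt\|d\|$. Applying (3) to each term of (1) gives

$$\Psi(x+td)-\Psi(x)\le t\,u^Td+v^Tw+Ct^2\|d\|^2,\qquad C=\tfrac12M(1+L^2).$$

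Here $u^Td=-u^Tv-s\|u\|^2$. Inequality (2) at the points $x+td$ and $x$ gives $d^Tw\ge\mu t\|d\|^2$. Since $v=-d-su$, it follows that

$$v^Tw=-d^Tw-s\,u^Tw\le-\mu t\|d\|^2+stL\|u\|\|d\|.$$

Substituting and dividing by $t$ yields (8). □

We first recover Theorems 4.1 and 4.2 of [13]. They are not used in Section 5.

**Theorem 4.1** *Let $F$ be monotone and Lipschitz continuous on bounded sets, and let $\alpha\ge0$. Then Algorithm 4.1 is well defined, and every accumulation point of $\{x^k\}$ solves the NCP. An accumulation point exists in both cases of Lemma 3.2.*

**Proof.** Let $\bar x$ be any point with $\Psi(\bar x)>0$. By (5), there is a ball $S$ around $\bar x$ on which $u^Tv\ge\delta$ for some $\delta>0$. By (8) with $\mu=0$, there is a constant $K$ such that

$$\frac{\Psi(x+td)-\Psi(x)}{t}+\sigma t\|u+v\|^2\le-\delta+K(s+t)$$

for all $x\in S$ and $s,t\in(0,1]$. Thus a single index $\bar l$ passes the test (6) throughout $S$. In particular, the linesearch terminates at $\bar x$, so the algorithm is well defined.

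If $\bar x$ were an accumulation point, then $l_k\le\bar l$ for infinitely many $k$. By (7), $\Psi(x^k)\to0$, contradicting $\Psi(\bar x)>0$. The last assertion follows because the iterates stay in $\mathcal L(\Psi(x^0))$. □

## 5. Linear Convergence

The following theorem contains Theorem 5.1 of [13].

**Theorem 5.1** *Let $F$ be strongly monotone and Lipschitz continuous on bounded sets. Let $\alpha\ge0$, $\sigma\in(0,1)$ and $0<\gamma\le\beta<1$. Then the NCP has a unique solution $x^*$. For every $x^0$, Algorithm 4.1 is well defined and there is $q\in(0,1)$ such that, for all $k$,*

$$\Psi(x^{k+1})\le q\,\Psi(x^k),\qquad \|x^k-x^*\|\le\sqrt{\frac{\Psi(x^0)}{\sigma}}\;\frac{q^{k/2}}{1-\sqrt q}.$$

*Thus $\{\Psi(x^k)\}$ converges Q-linearly to zero and $\{x^k\}$ converges R-linearly to $x^*$.*

**Proof.** The set $S=\mathcal L(\Psi(x^0))$ is bounded by Lemma 3.2 (a). Let $L$ and $C$ be the constants of Lemma 4.1 for $S$.

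Take $x\in S$, $s=\beta^l$ and $t=\gamma^l$, so that $t\le s$. Since $u+v=(1-s)u-d$, we have $\|u+v\|\le\|u\|+\|d\|$. Together with (8) and $u^Tv\ge0$, this gives

$$
\begin{aligned}
&\frac{\Psi(x+td)-\Psi(x)}{t}+\sigma t\|u+v\|^2\\
&\qquad\le-s\left[(1-\sigma)\|u\|^2-(L+2\sigma)\|u\|\|d\|+\left(\frac\mu s-C-\sigma\right)\|d\|^2\right].
\end{aligned}
$$

The bracket is a quadratic form in $\|u\|$ and $\|d\|$. It is nonnegative as soon as

$$\frac\mu s\ge C+\sigma+\frac{(L+2\sigma)^2}{4(1-\sigma)}.$$

Fix $\bar l$ such that $s=\beta^{\bar l}$ satisfies this inequality. Then $\bar l$ passes the test (6) at every point of $S$. By induction, all iterates are defined and lie in $S$, and $l_k\le\bar l$. By (7), the first estimate holds with $q=1-\frac12\sigma\gamma^{2\bar l}$.

Next, $u^Tv\ge0$ and $0<s\le1$ imply $\|d\|\le\|u+v\|$. The test (6) therefore gives

$$\sigma\|x^{k+1}-x^k\|^2\le\Psi(x^k)-\Psi(x^{k+1})\le q^k\Psi(x^0).$$

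Taking square roots and summing the geometric series shows that $\{x^k\}$ has a limit $x^*$ and that the second estimate holds. By continuity, $\Psi(x^*)=0$, so $x^*$ solves the NCP. Uniqueness was noted in Section 2. □

**Remark 5.1** The proof in the July 1998 version of [13] uses Lipschitz continuity of $\nabla\Psi$ on the initial level set; see inequality (43) there. The stated hypotheses do not imply this property. For example, take $n=1$, $x^0=2$ and $F(x)=x+(x-1)_+^{3/2}$, which is continuously differentiable and strongly monotone. The level set contains $[0,2]$, and $\Psi'=u+F'v$. Near $x=1$, the functions $u$ and $v$ are Lipschitz continuous and $v$ is positive, while $F'$ is not Lipschitz continuous. Hence neither is $\Psi'$. Theorem 5.1 shows that the result of [13] is nevertheless true as stated.

## 6. Concluding Remarks

The linear convergence of the method of [13] follows from the scalar facts in Lemma 3.1, the boundedness of one level set, and inequality (8). In that inequality, the term $-su$ in the direction supplies a decrease $s\|u\|^2$, and strong monotonicity supplies a decrease $\mu\|d\|^2$. When $t\le s$ and $s$ is small, these two terms dominate all the others. The linesearch reaches this range by itself, which explains why the method needs no knowledge of $\mu$ or $L$. We have not addressed the extension to general variational inequalities proposed in [13]; see [8, 10] for related results on the D-gap function.
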